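# The Geometry of Losses and Hypothesis Classes: A Characterisation of Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of learning depends jointly on the loss function and the hypothesis class. We show how the two combine. Call two predictions mixable if their exponential mixture lies, up to a tolerance, in the superprediction set of the loss. Measure a class by the depth of its Littlestone trees whose nodes are not mixable. First, this dimension bounds the minimax online regret from below, with a universal constant, for every loss and every class. Second, a chained aggregating algorithm attains the bound up to polylogarithmic factors, for every class whose values satisfy a geometric condition called tameness. This covers all proper losses when forecasts are bounded away from zero. It covers polyhedral, Brier and logarithmic losses without that restriction, as well as convex regression losses. No rate of growth is assumed for the complexity of the class. Third, some condition is unavoidable: without one, two classes can realise the same labelled trees and have regrets of order $1$ and $\sqrt T$.

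**Keywords:** superprediction sets, proper losses, mixability, Littlestone dimension, minimax regret, fast rates, aggregating algorithm, chaining.

## 1 Introduction

An online learning problem is specified by two objects:

1. a *loss function*, which matters only through its superprediction set $S$;
2. a *hypothesis class* $\mathcal F$, against whose best member the learner is judged.

Each has a classical theory. If $S$ is curved enough to be mixable, then the regret against a finite class is at most $\lambda\ln|\mathcal F|$, where $\lambda$ depends only on $S$ (Vovk, 1998). For misclassification loss, the regret against any class is governed by the depth of the trees it shatters (Littlestone, 1988; Ben-David et al., 2009). In general, however, $S$ is curved in some places and flat in others, and $\mathcal F$ is rich in some places and poor in others. The regret depends on how these places line up. Williamson and Cranko (2023) end their geometric study of losses by asking for a theory that relates the two geometries and explains the resulting speed of learning.

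We give such a theory for minimax regret. Let $\dim_{\lambda,\delta}(\mathcal F)$ be the greatest depth of a tree in $\mathcal F$ whose two loss vectors $a,b$ at each node satisfy

$$-\lambda\ln\frac{e^{-a/\lambda}+e^{-b/\lambda}}2+\delta\notin S .$$

We show that the minimax regret $V_T$ over $T$ rounds is determined by

$$\Psi_T=\sup\{\lambda d:\ 1\le d\le T,\ \dim_{\lambda,\lambda d/T}(\mathcal F)\ge d\}.$$

This is Vovk's product $\lambda\ln|\mathcal F|$, with a depth in place of the logarithm, evaluated at the worst scale. The inequality $V_T\ge\Psi_T/24$ always holds. Table 1 lists the matching upper bounds, each valid for *every* class with the stated values.

| Loss | Values of the hypotheses | $V_T/(\Psi_T+1)$ | Section |
|---|---|---|---|
| Any proper loss on $n$ outcomes | forecasts with coordinates $\ge\mu$ | $O(\ln^3T)$ | 6.1 |
| Any finite cost matrix | undominated predictions | $O(\ln^3T)$ | 6.1 |
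| Convex regression loss on $[-2,2]$ | predictions in $[-1,1]$ | $O(\ln^3T)$ | 6.1 |
| Lipschitz and strongly proper, e.g. Brier | all forecasts | $O(\ln^3T)$ | 6.3 |
| Logarithmic | all positive forecasts | $O(\ln^4T)$ | 6.4 |

*Table 1: The implied constants depend on the loss and on $\mu$, but not on the class.*

Section 2 fixes notation, and Section 3 states the main theorem. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats the losses of Table 1. Section 7 shows why an assumption is needed, and Section 8 lists what remains open.

### 1.1 Context and Significance

Earlier characterisations restrict the loss, restrict the class, or leave a polynomial gap.

- Rakhlin et al. (2015) characterise the regret under absolute loss. Rakhlin and Sridharan (2015) treat convex Lipschitz losses. Their rates match when lower and upper curvature follow the same power law. In the range where curvature matters, their lower rate is proved for a modified class.
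- Jia et al. (2025b) avoid that modification for square loss, when outcomes range more widely than the hypotheses. For binary logarithmic loss, Jia et al. (2025a) obtain matching rates for entropy exponents up to $2$, and beyond $2$ for forecasts bounded away from zero. Liu et al. (2024) express the logarithmic regret exactly as a contextual Shtarkov sum.
- Raman et al. (2023) characterise learnability for all bounded losses. Their upper and lower regret bounds can differ by a factor $\sqrt T$, so they do not separate fast rates from slow ones.
- Frongillo et al. (2026) determine the regret of every proper loss within a factor $n\ln T$, for the single class of constant forecasts. They need no tameness.

To our knowledge, Theorem 3 is the first dimension that gives the regret of each individual class when the curvature of the loss is arbitrary.

Several ingredients are borrowed. Mixability with a tolerance appears in van Erven et al. (2015). Lemma 5 adapts the experts of Ben-David et al. (2009), and our trees resemble the gapped trees of Jia et al. (2025b). Exponential weights were chained by Cesa-Bianchi and Lugosi (1999) and by Gaillard and Gerchinovitz (2015). The truncation in Proposition 6 follows the idea of Ossiander (1987).

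There are two new steps. Lemma 4 extracts a mixture from an arbitrary strategy. Proposition 6 chains over the cliques of a relation, because mixability of pairs obeys no triangle inequality.

## 2 Preliminaries

### 2.1 Superprediction Sets

Let $\mathcal Y$ be a set of outcomes. A *vector* is a bounded function $\mathcal Y\to\mathbb R$, and $\|\cdot\|$ is the supremum norm. Operations and inequalities are pointwise, and scalars stand for constant vectors.

A *superprediction set* is a nonempty closed convex set $S$ of nonnegative vectors such that $s\in S$ and $s'\ge s$ imply $s'\in S$. We identify a prediction with its vector of losses. For a nonconvex loss, convexity of $S$ amounts to letting the learner randomise.

When $\mathcal Y=[n]$, let $\Delta$ be the closed probability simplex and let $\rho(p)=\inf_{s\in S}\langle p,s\rangle$. By separation,

$$s\in S\iff\langle p,s\rangle\ge\rho(p)\quad\text{for all }p\in\Delta.\tag{1}$$

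A *proper loss* assigns to a forecast $q$ a point $\ell(q)\in S$ with $\langle q,\ell(q)\rangle=\rho(q)$. Its Bregman divergence is $B(p,q)=\langle p,\ell(q)\rangle-\rho(p)$.

### 2.2 Regret

A *class* $\mathcal F$ is a nonempty set of maps from a context space $\mathcal X$ to $S$. Its *range* is the set of all values $f(x)$. In round $t$ the learner sees $x_t$, chooses $s_t\in S$, and then sees $y_t$. The *minimax regret* is

$$V_T(\mathcal F)=\inf_{\text{strategies}}\ \sup_{0\le k\le T}\ \sup_{(x_t,y_t)_{t\le k}}\ \sup_{f\in\mathcal F}\ \sum_{t\le k}\big(s_t(y_t)-f(x_t)(y_t)\big).$$

If the range lies on the boundary of $S$, this equals the usual value with $k=T$. Indeed $\sup_y(s-f(x))(y)\ge0$ for all $s\in S$ in that case, so short sequences can be padded.

### 2.3 Mixable Pairs

For $\lambda>0$ put $\gamma_\lambda(z)=\lambda\ln\cosh(z/2\lambda)$ and

$$\operatorname{mix}_\lambda(a,b)=-\lambda\ln\frac{e^{-a/\lambda}+e^{-b/\lambda}}2=\frac{a+b}2-\gamma_\lambda(a-b).$$

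The mixture is nondecreasing in $a$, $b$ and $\lambda$. From $u^2/2-u^4/12\le\ln\cosh u\le u^2/2$ and $|u|-\ln2\le\ln\cosh u\le|u|$ we obtain

$$\frac{|z|}2-\lambda\ln2\le\gamma_\lambda(z)\le\min\Big\{\frac{|z|}2,\frac{z^2}{8\lambda}\Big\},\qquad \gamma_\lambda(z)\ge\frac{z^2}{9\Lambda}\ \text{ if }\Lambda\ge\max\{\lambda,|z|\}.\tag{2}$$

A pair $a,b\in S$ is *$(\lambda,\delta)$-mixable* if $\operatorname{mix}_\lambda(a,b)+\delta\in S$, and *$(\lambda,\delta)$-unmixable* otherwise. Mixability is preserved when any of $a,b,\lambda,\delta$ increases.

## 3 The Mixability Dimension

### 3.1 Trees

A *tree of depth $d$ in $\mathcal F$* is a complete binary tree with a context $x_v$ at each inner node $v$, a vector (the *label*) on each edge, and a hypothesis at each leaf. We require $f(x_v)\le a$ whenever the path to the leaf carrying $f$ leaves $v$ by an edge labelled $a$. The tree is *exact* if these inequalities are all equalities. It is *$(\lambda,\delta)$-unmixable* if the two labels leaving each inner node are.

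**Definition 1 (Mixability dimension).** Let $\dim_{\lambda,\delta}(\mathcal F)$ be the supremum of the depths of the $(\lambda,\delta)$-unmixable trees in $\mathcal F$. With $\sup\varnothing=0$, put

$$\Psi_T(\mathcal F)=\sup\{\lambda d:\ \lambda>0,\ d\in[T],\ \dim_{\lambda,\lambda d/T}(\mathcal F)\ge d\}.$$

We also use a quantity that ignores $S$. Call a tree *$\lambda$-separated* if each inner node $v$ has an outcome $y_v$ such that the losses $f(x_v)(y_v)$ on one side of $v$ all exceed those on the other side by at least $\lambda$. Let $\Gamma_T(\mathcal F)$ be the supremum of $\lambda d$ over $\lambda$-separated trees of depth $d\le T$. These are the trees that define the sequential fat-shattering dimension of the loss class.

### 3.2 Tame Sets

**Definition 2 (Tameness).** Let $\kappa\ge1$ and $\delta>0$. A set $A\subseteq S$ is *$(\kappa,\delta)$-tame* if each $a\in A$ has a vector $h(a)\ge0$ such that

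- **(T1)** $a-3h(a)+\kappa\delta\in S$;
- **(T2)** $|a-b|\le\max\{\kappa\lambda,h(a)\}$ whenever $b\in A$, $\lambda\ge\delta$, and $a,b$ are $(\lambda,\delta)$-mixable.

Thus mixable predictions may differ greatly only in coordinates that are cheap to lower. The condition concerns the set of available predictions. It places no restriction on how hypotheses assign them to contexts.

### 3.3 The Characterisation

**Theorem 3.** *Let $S$ be a superprediction set, let $\mathcal F$ be a class with range $A$, and let $T\ge2$.*

1. *$V_T(\mathcal F)\ge\Psi_T(\mathcal F)/24$.*

*Now let $\delta>0$, suppose that $N$ closed balls of radius $\delta$ with centres in $A$ cover $A$, and put $L=(\log_2T)^2\ln(TN+1)$.*

2. *If $\delta T>\Psi_T(\mathcal F)$ and $A$ is $(\kappa,2\delta)$-tame, then $V_T(\mathcal F)\le90\kappa L\,\delta T$.*
3. *If $\delta T>\max\{\Psi_T(\mathcal F),\Gamma_T(\mathcal F)\}$, then $V_T(\mathcal F)\le266L\,\delta T$.*

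Taking $\delta=(\Psi_T+1)/T$ in part 2 gives

$$\Psi_T/24\ \le\ V_T\ \le\ 90\kappa L\,(\Psi_T+1).$$

If $A\subseteq[0,R]^n$, one can take $N\le(RT+1)^n$, so $L=O(n\ln^3T)$ for fixed $R$.

Part 3 needs no tameness. For bounded ranges and finitely many outcomes, it matches part 1 up to polylogarithmic factors and terms whenever the sequential fat-shattering dimension at scale $\lambda$ is $O(1/\lambda)$.

## 4 From Strategies to Mixtures

The aggregating algorithm turns mixtures into a strategy. The following converse smooths the value function of an arbitrary strategy until it dominates $\gamma_\lambda$.

**Lemma 4.** *Let $a,b\in S$, $r>0$ and $m\in\mathbb N$. Suppose some strategy has regret at most $r$ against the constant predictions $a$ and $b$ on all outcome sequences of length at most $m$. Then $a,b$ are $(24r,r/m)$-mixable.*

**Proof.** Put $c=(a+b)/2$ and $\xi=(a-b)/2$. The regret equals $\sum_t(s_t-c)(y_t)+|\sum_t\xi(y_t)|$. Define $U_0(w)=|w|$ and

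$$U_k(w)=\max\Big\{|w|,\ \inf_{s\in S}\sup_y\big[s(y)-c(y)+U_{k-1}(w+\xi(y))\big]\Big\}.$$

By induction, each $U_k$ is convex and $1$-Lipschitz, and $U_k\ge U_{k-1}$. Backward induction and the hypothesis give $U_m(0)\le r$. Hence $|w|\le U_k(w)\le|w|+r$ for $k\le m$.

Since $S$ is closed and upward closed, the recursion gives $c+U_k(w)-U_{k-1}(w+\xi)\in S$. Average over $k\in[m]$ and write $U=\frac1m\sum_{k<m}U_k$. As $U_m-U_0\le r$, we get

$$c+U(w)-U(w+\xi)+r/m\in S\qquad\text{for all }w\in\mathbb R .$$

Let $G(w)$ be the mean of $U$ on $[w-12r,w+12r]$. Averaging once more,

$$c+G(w)-G(w+\xi)+r/m\in S\qquad\text{for all }w\in\mathbb R.\tag{3}$$

The function $G$ is convex, with $G'(w)=(U(w+12r)-U(w-12r))/24r$. For $|w|\le12r$ the numerator lies within $r$ of $2w$. So $G'(w_0)=0$ for some $|w_0|\le r/2$.

Since $U(\pm2r)-U(0)\ge r$, the slope of $U$ is at least $1/2$ to the right of $2r$ and at most $-1/2$ to the left of $-2r$. Thus $G''\ge1/24r$ almost everywhere on $[-10r,10r]$. By (2),

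$$G(w_0+z)-G(w_0)\ge z^2/48r\ge\gamma_{24r}(2z)\qquad\text{for }|z|\le9.5r .$$

Also $G(w)\ge|w|$ and $G(w_0)\le G(0)\le7r$, so $G(w_0+z)-G(w_0)\ge|z|-7.5r$ for all $z$. The map $z\mapsto\gamma_{24r}(2z)$ is $1$-Lipschitz and is at most $2r$ at $|z|=9.5r$. It is therefore at most $|z|-7.5r$ for larger $|z|$.

Hence $G(w_0+\xi)-G(w_0)\ge\gamma_{24r}(a-b)$. Now (3) at $w_0$ gives $\operatorname{mix}_{24r}(a,b)+r/m\in S$. ∎

**Proof of Theorem 3(1).** Take a $(\lambda,\lambda d/T)$-unmixable tree of depth $d\le T$. Put $r=\lambda/24$ and $m=\lfloor T/d\rfloor$, so that $r/m\le\lambda d/T$. Fix a strategy and start at the root.

At node $v$, present $x_v$ repeatedly. By Lemma 4, some sequence of at most $m$ outcomes makes the learner lose more than $r$ in excess of one of the two labels. Play that sequence and follow that edge. After at most $dm\le T$ rounds we reach a leaf. Its hypothesis loses no more than the labels along the path, so the regret exceeds $\lambda d/24$. ∎

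## 5 Chaining the Aggregating Algorithm

### 5.1 Covers by Cliques

Let $\mathcal F$ have a finite range $A$, carrying a reflexive symmetric relation called *compatibility*. A *clique* is a possibly empty set of pairwise compatible points.

A *cover by cliques* is a finite set $E$ with two properties. Each $e\in E$ names in round $t$ a clique $K_t(e)$ that depends only on $x_1,\dots,x_t$. For every $f\in\mathcal F$ and $x_1,\dots,x_T$, some $e$ satisfies $f(x_t)\in K_t(e)$ for all $t$.

**Lemma 5.** *Suppose every exact tree in $\mathcal F$ with incompatible labels at all inner nodes has depth at most $D$. Then $\mathcal F$ has a cover by cliques of size at most $(T|A|+1)^D$.*

**Proof.** For nonempty $W\subseteq\mathcal F$, let $D(W)$ be the greatest depth of such a tree in $W$. Write $W_{x,a}=\{f\in W:f(x)=a\}$ and

$$K(W,x)=\{a:\ W_{x,a}\ne\varnothing,\ D(W_{x,a})=D(W)\}.$$

This is a clique, since two incompatible members would give a tree of depth $D(W)+1$ in $W$.

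Let $E$ consist of the lists of at most $D$ pairs $(t,a)\in[T]\times A$ with strictly increasing times. A list maintains a set $W$, initially $\mathcal F$. If $(t,a)$ is listed, it names $\{a\}$ in round $t$ and replaces $W$ by $W_{x_t,a}$. In other rounds it names $K(W,x_t)$.

Given $f$, list $(t,f(x_t))$ exactly when $f(x_t)\notin K(W,x_t)$. Then $f$ stays in $W$ and each entry lowers $D(W)$. So there are at most $D$ entries. ∎

### 5.2 The Algorithm

Put $J=\lfloor\log_2T\rfloor$ and $\lambda_j=2^{-j}\delta T$ for $0\le j\le J$. Note that $\delta\le\lambda_J<2\delta$.

**Proposition 6.** *Let $\mathcal F$ have finite range $A$, let $\kappa,H\ge1$, and let $h\ge0$ satisfy (T1) on $A$. Call $a,b$ $j$-compatible if they are $(\lambda_j,\delta)$-mixable and*

$$|a-b|\le\max\big\{\kappa\lambda_j,\ \min\{h(a),h(b)\}\big\}.$$

*Suppose that for each $0\le j\le J$ there is a cover $E_j$ by cliques of this relation, with $|E_0|=1$ and $\ln|E_j|\le2^jH$. Then $V_T(\mathcal F)\le44\kappa J^2H\,\delta T$.*

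**Proof.** Put $\Lambda_j=2\kappa\lambda_j$ and $\tau_j=10J\Lambda_j$. Form a hierarchy whose nodes at level $j$ are the tuples $(e_0,\dots,e_j)\in E_0\times\dots\times E_j$. It has one root, and its leaves are at level $J$.

In round $t$, a leaf $e$ has nested sets $C_j=\bigcap_{i\le j}K_t(e_i)$. The set $C_j$ is a clique for $j$-compatibility, and it depends only on the ancestor of $e$ at level $j$. A leaf is *live* until the first round in which its $C_J$ is empty. By the covering property, some leaf is always live.

*Step 1: truncation.* For each live leaf choose $a_e\in C_J$. For an outcome $y$, let $j(y)$ be the least $j<J$ for which $\{b(y):b\in C_j\}$ has diameter greater than $\Lambda_j$. If there is none, let $j(y)=J$. Define

$$\tilde a_e(y)=\min_{b\in C_{j(y)}}b(y),\qquad u_e=a_e-\tilde a_e .$$

These vectors have three properties.

- **(a)** $\tilde a_e\le b$ for every $b\in C_J$.
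- **(b)** $0\le u_e\le h(a_e)+2\kappa\delta$.
- **(c)** Fix $y$ and a node at level $j<J$. Over the live leaves below it, either $\tilde a_e(y)$ is constant, or all the numbers $a_e(y)$ and $\tilde a_e(y)$ lie in one interval of length $\Lambda_j$.

Property (a) follows from nesting.

For (b), compatibility gives $u_e(y)\le\max\{\kappa\lambda_{j(y)},h(a_e)(y)\}$. This suffices when $j(y)=J$. If $j=j(y)<J$, some $b\in C_j$ has $|a_e(y)-b(y)|>\kappa\lambda_j$. This forces $h(a_e)(y)>\kappa\lambda_j$, so $u_e(y)\le h(a_e)(y)$.

For (c), the node determines whether $j(y)\le j$. If so, it also determines $\tilde a_e(y)$. If not, all the numbers belong to $\{b(y):b\in C_j\}$, which has diameter at most $\Lambda_j$.

*Step 2: the strategy.* Given values $Z_e\in\mathbb R\cup\{\infty\}$ at the leaves, give each node $v$ at level $j<J$ the value

$$Z_v=-\tau_j\ln\Big(\frac1{|E_{j+1}|}\sum_{v'\text{ a child of }v}e^{-Z_{v'}/\tau_j}\Big).$$

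Let $\Phi(Z)$ be the value of the root. It is nondecreasing in $Z$, and $\Phi(0)=0$. For every leaf $e$,

$$\Phi(Z)\le Z_e+\sum_{j<J}\tau_j\ln|E_{j+1}|\le Z_e+40\kappa J^2H\delta T.\tag{4}$$

After $x_t$ is revealed, let $Z_e$ be the total past loss of the vectors $\tilde a_e$ if $e$ is live, and $\infty$ otherwise. The learner plays $g+4\kappa\delta$, where

$$g(y)=\Phi\big(Z+\tilde a(y)\big)-\Phi(Z).$$

The death of a leaf can only raise $\Phi$, so the sum of the $g(y_t)$ is at most the final value of $\Phi$. Each $f$ has a leaf with $f(x_t)\in C_J$ in every round. By (a), that leaf loses no more than $f$. By (4), the regret is at most $40\kappa J^2H\delta T+4\kappa\delta T$.

It remains to show that the move is legal, that is, $g+4\kappa\delta\in S$.

*Step 3: a second-order bound.* Fix $y$ and suppress it. For $\theta\in[0,1]$, let $\phi_v(\theta)$ be the value of node $v$ when the leaves have values $Z+\theta\tilde a$. Ignore nodes with no live leaf below them.

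Define a law $\pi_\theta$ on the live leaves by descending from the root. From level $j$, choose the child $v'$ with probability proportional to $e^{-\phi_{v'}(\theta)/\tau_j}$. The law $\pi_0$ does not depend on $y$. For $v$ at level $j$, differentiation gives

$$\phi_v'=\mathbb E_\theta[\tilde a_e\mid v],\qquad \phi_v''=\mathbb E_\theta[\phi_{v'}''\mid v]-\tau_j^{-1}\operatorname{Var}_\theta(\phi_{v'}'\mid v).$$

The last variance is at most $\operatorname{Var}_\theta(\tilde a_e\mid v)$. Writing $v_j$ for the ancestor of $e$ at level $j$, we obtain

$$\phi_{\rm root}''\ge-\sum_{j<J}\tau_j^{-1}\,\mathbb E_\theta\big(\tilde a_e-\mathbb E_0[\tilde a_e\mid v_j]\big)^2 .$$

Each increment $\phi_v(\theta)-\phi_v(0)$ lies between the least and greatest values of $\theta\tilde a_e$ below $v$. By (c), a transition probability at level $j$ thus changes by a factor of at most $e^{\Lambda_j/\tau_j}=e^{1/(10J)}$. Hence $\pi_\theta\le e^{1/10}\pi_0\le\frac{10}9\pi_0$.

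From now on expectations are under $\pi_0$. With $\sigma_j^2=\mathbb E\operatorname{Var}(\tilde a_e\mid v_j)$, Taylor's formula yields

$$g\ge\mathbb E\,\tilde a_e-\sum_{j<J}\frac{\sigma_j^2}{18J\Lambda_j}.\tag{5}$$

*Step 4: paying for the variances with pairs.* Under $\mathbb E_j$, draw $v_j$ and then two conditionally independent leaves $e,e'$ below it. Then $\sigma_j^2=\frac12\mathbb E_j(\tilde a_e-\tilde a_{e'})^2$. We claim that

$$(\tilde a_e-\tilde a_{e'})^2\le18\Lambda_j\gamma_{\lambda_j}(a_e-a_{e'})+2\Lambda_j(u_e+u_{e'}).$$

In the first case of (c) the left side is zero. In the second case it is at most $2(a_e-a_{e'})^2+2(u_e-u_{e'})^2$. There $|a_e-a_{e'}|$, $u_e$ and $u_{e'}$ are all at most $\Lambda_j$, so (2) proves the claim.

Therefore $\sigma_j^2\le9\Lambda_j\,\mathbb E_j\gamma_{\lambda_j}(a_e-a_{e'})+2\Lambda_j\,\mathbb Eu_e$. Substituting in (5) gives, for all outcomes at once,

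$$\begin{aligned}g&\ge\mathbb Ea_e-\tfrac{10}9\mathbb Eu_e-\frac1{2J}\sum_{j<J}\mathbb E_j\gamma_{\lambda_j}(a_e-a_{e'})\\&\ge\tfrac12\,\mathbb E(a_e-3u_e)+\frac1{2J}\sum_{j<J}\mathbb E_j\operatorname{mix}_{\lambda_j}(a_e,a_{e'}).\end{aligned}$$

By (b) and (T1), $a_e-3u_e+7\kappa\delta\in S$. Under $\mathbb E_j$, the points $a_e,a_{e'}$ lie in the same clique $C_j$, so $\operatorname{mix}_{\lambda_j}(a_e,a_{e'})+\delta\in S$. Thus $g+4\kappa\delta$ lies above a convex combination of points of $S$, and belongs to $S$. ∎

### 5.3 The Upper Bounds

Let $\Psi_T^=$ be defined like $\Psi_T$, using exact trees only.

**Proof of Theorem 3(2).** Suppose first that the range has at most $N$ points and is $(\kappa,\delta)$-tame, and that $\delta T>\Psi_T^=$. Since $2^j\lambda_j=\delta T$, there is no exact $(\lambda_j,\delta)$-unmixable tree of depth $2^j$. By (T2), $j$-compatibility is the same as $(\lambda_j,\delta)$-mixability. Lemma 5 with $D=2^j-1$ supplies the covers for Proposition 6, with $H=\ln(TN+1)$. Hence

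$$V_T\le44\kappa L\,\delta T.\tag{6}$$

In general, replace each value $f(x)$ by $a+\delta$, where $a$ is a centre within distance $\delta$ of it. The new class $\hat{\mathcal F}$ satisfies $f\le\hat f\le f+2\delta$. Therefore

$$V_T(\mathcal F)\le V_T(\hat{\mathcal F})+2\delta T,\qquad\Psi_T^=(\hat{\mathcal F})\le\Psi_T(\mathcal F).$$

If $a+\delta,b+\delta$ are $(\lambda,\delta)$-mixable, then $a,b$ are $(2\lambda,2\delta)$-mixable. So the range of $\hat{\mathcal F}$ is $(2\kappa,\delta)$-tame, with the same vectors $h$. Apply (6) to $\hat{\mathcal F}$. ∎

**Proof of Theorem 3(3).** Use the same $\hat{\mathcal F}$. An exact tree in it with $\|a-b\|>3\lambda_j$ at each node gives a $\lambda_j$-separated tree in $\mathcal F$, because $2\delta\le2\lambda_j$. Its depth is therefore less than $2^j$.

Lemma 5 gives one cover for the relation $\|a-b\|\le3\lambda_j$ and another for $(\lambda_j,\delta)$-mixability. Take their product and intersect the cliques. Proposition 6 now applies with $\kappa=3$, $h=0$ and $H=2\ln(TN+1)$. ∎

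### 5.4 Known Contexts

Let $V_T^\square$ be the supremum of $V_T$ over restrictions of $\mathcal F$ to at most $T$ contexts. This is the regret when the set of contexts is known in advance. A *cube* is a tree whose contexts and label pairs depend only on the level. Define $\Psi_T^\square$ like $\Psi_T$, using cubes only.

**Corollary 7.** *Parts 1 and 2 of Theorem 3 hold for $V_T^\square$ and $\Psi_T^\square$, with $L$ replaced by $L\log_2(TN^2+1)$.*

**Proof.** A cube of depth at most $T$ uses at most $T$ contexts, which gives the lower bound.

For the upper bound we count as in Alon et al. (1997). Work with $\hat{\mathcal F}$ on at most $T$ contexts. Say that $W$ *shatters* a set of triples $(x_i,a_i,b_i)$, with $a_i,b_i$ incompatible, if every choice of one value from each pair is realised at the $x_i$ by some member of $W$. Let $\nu(W)$ count the shattered sets, including the empty one.

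No set shattered by $W_{x,a}$ or $W_{x,b}$ involves $x$. If $a,b$ are incompatible, a set shattered by both is still shattered by $W$ after adding $(x,a,b)$. Hence $\nu(W)\ge\nu(W_{x,a})+\nu(W_{x,b})$. An exact tree of depth $D$ with incompatible labels thus forces $\nu\ge2^D$.

At level $j$, every shattered set has fewer than $2^j$ triples, as $\delta T>\Psi_T^\square$. So $D\le(2^j-1)\log_2(TN^2+1)$. The proof of part 2 now goes through with this value of $D$. ∎

## 6 Examples of Tame Losses

### 6.1 Bounded Trade-offs

In the spirit of Geoffrion (1968), say that $a\in S$ has *trade-offs at most $M$* if $\sup_y(a-s)(y)\le M\sup_y(s-a)(y)$ for all $s\in S$.

**Proposition 8.** *If all points of $A$ have trade-offs at most $M$, then $A$ is $(2M+2,\delta)$-tame for every $\delta$, with $h=0$.*

**Proof.** Let $a,b$ be $(\lambda,\delta)$-mixable, with $\lambda\ge\delta$. By (2), $s=\min\{a,b\}+2\lambda\in S$. Since $s-a\le2\lambda$, we get $a-b-2\lambda\le a-s\le2M\lambda$. Now exchange $a$ and $b$. ∎

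This gives the first three rows of Table 1.

*Proper losses.* Let $a=\ell(q)$, with all coordinates of $q$ at least $\mu$. For $s\in S$ we have $\langle q,s-a\rangle\ge0$, so $\mu(a-s)(y)\le(1-\mu)\max(s-a)$ for each $y$. Hence $\kappa=2/\mu$ works. Also $\|a\|\le\max\rho/\mu$.

*Finite cost matrices.* Here $S$ is a polyhedron. Each minimal point of $S$ minimises a linear functional with strictly positive coefficients (Arrow et al., 1953). As $S$ has finitely many faces, finitely many such functionals suffice. The previous argument then applies to all minimal points with a single $\mu$.

*Regression.* Let $\varphi\ge0$ be convex, with $\varphi(0)=0$ and $\varphi(\pm1)\ge c>0$, and let it be $\beta$-Lipschitz on $[-4,4]$. The loss is $\varphi(v-y)$ for $v,y\in[-2,2]$, and hypotheses predict in $[-1,1]$. Moving from $u\in[-1,1]$ to $v$ lowers each loss by at most $\beta|u-v|$. It raises the loss at one of $y=\pm2$ by at least $c|u-v|$. So $M=\beta/c$ works, and one can take $N\le2\beta/\delta+1$.

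**Example 9 (Chords).** Take any proper loss on two outcomes, and distinct loss vectors $a,b$ of forecasts with coordinates at least $\mu$. The chord from $a$ to $b$ has length $\chi=\|a-b\|$. Its midpoint has depth $\omega=\max\{t:(a+b)/2-t\in S\}$. For $m\ge1$ put

$$w=\min\{\chi\sqrt m,\ \chi^2/\omega\}.$$

If $\lambda\ge w$, then $\chi^2/8\lambda\le\omega+\lambda/m$, so the pair is $(\lambda,\lambda/m)$-mixable by (2).

Conversely, suppose it is mixable. Then $\chi\le2\lambda/\mu$ by Proposition 8. By properness, both coordinates of $|a-b|$ are at least $\mu\chi$. So (2) gives $\mu^3\chi^2/18\lambda\le\omega+\lambda/m$, whence $\lambda\ge\mu^3w/36$.

Each node of a tree of depth $d$ is therefore worth the smaller of two numbers, up to a constant. One is the slow rate $\chi\sqrt{T/d}$. The other is $\chi^2/\omega$, which plays the role of a radius of curvature of $S$ across that particular chord.

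### 6.2 Finite Cost Matrices

For polyhedral $S$ the dimension can be evaluated completely. Call $a,b$ *tied* if some $p\in\Delta$ has $\langle p,a\rangle=\langle p,b\rangle=\rho(p)$ and $\langle p,(a-b)^2\rangle>0$.

**Corollary 10.** *Let $S$ be polyhedral, and let $\mathcal F$ take values in a finite set $A$ of minimal points. Let $d$ be the greatest depth of an exact tree with distinct labels at each node, and $d_0$ that of one with tied labels. Then*

$$V_T(\mathcal F)\asymp\min\{T,\ d+\sqrt{d_0T}\},$$

*up to a factor $\ln^3T$ and constants depending only on $S$ and $A$.*

**Proof.** By Theorem 3(1) and (6), it suffices to evaluate $\Psi_T^=$. Write $c,C$ for positive constants depending on $S$ and $A$.

By Proposition 8, distinct points are $(c,\delta)$-unmixable for $\delta\le c$. So $\Psi_T^=\ge c\min\{d,T\}$. By (1) and (2), tied points are $(\lambda,\delta)$-unmixable when $\delta\max\{1,\lambda\}<c$. If $k=\min\{d_0,T\}\ge1$, take $\lambda$ to be a small multiple of $\sqrt{T/k}$. This gives $\Psi_T^=\ge c\sqrt{kT}$.

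Now let $a,b$ be untied. The function $p\mapsto\langle p,(a+b)/2\rangle-\rho(p)$ is nonnegative, and it is linear on each of finitely many polytopes covering $\Delta$. Where it vanishes, so does $\langle p,(a-b)^2\rangle$. It therefore dominates $c\langle p,(a-b)^2\rangle$ at the vertices of these polytopes, and hence everywhere. By (1) and (2), $a,b$ are $(C,0)$-mixable.

Consider an exact $(\lambda,\lambda k/T)$-unmixable tree of depth $k\le T$. If $\lambda\le C$, then $\lambda k\le C\min\{d,T\}$. Otherwise all its nodes are tied, so $k\le d_0$. Then (2) forces $\lambda^2k/T\le C$, and so $\lambda k\le\sqrt{CkT}$. ∎

For misclassification loss all distinct pairs of labels are tied. For binary classification with abstention at a cost below $1/2$, the two labels are untied. Up to logarithms, these two extremes recover the rates of Ben-David et al. (2009) and of Neu and Zhivotovskiy (2020).

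### 6.3 Brier Loss and Strongly Proper Losses

Brier loss has unbounded trade-offs at the boundary of $\Delta$, so a nonzero $h$ is needed. It satisfies the next hypotheses with $\alpha=1/n$ and $\beta=2$.

**Proposition 11.** *Suppose $B(p,q)\ge\alpha\|p-q\|_1^2$ and $\|\ell(p)-\ell(q)\|\le\beta\|p-q\|_1$ on $\Delta$, where $\alpha>0$. Put $\zeta=\max\{2,\beta/\alpha\}$. Then $\ell(\Delta)$ is $(30n\zeta+18\zeta^2,\delta)$-tame for every $\delta$.*

**Proof.** For $a=\ell(q)$, define $h(y)=\min\{10\zeta\delta/q(y),\ \beta\sqrt{8\delta/\alpha}\}$. For any $p\in\Delta$,

$$\langle p,a-3h\rangle-\rho(p)\ge\alpha\|p-q\|_1^2-3\|h\|\,\|p-q\|_1-30n\zeta\delta\ge-(18\zeta^2+30n\zeta)\delta .$$

By (1), this is (T1).

For (T2), let $a$ and $b=\ell(q')$ be $(\lambda,\delta)$-mixable. Put $z=a-b$, $u=q'-q$ and $p=(q+q')/2$. Direct expansion gives

$$\Big\langle p,\frac{a+b}2\Big\rangle-\rho(p)=\frac{\langle u,z\rangle}4-\frac{B(q,p)+B(q',p)}2\le\frac{\langle u,z\rangle-\alpha\|u\|_1^2}4 .$$

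By mixability, $\langle p,\gamma_\lambda(z)\rangle-\delta$ is at most the left side. Now use $|z|\le2\gamma_\lambda(z)+2\lambda\ln2$ and $p-|u|/2=\min\{q,q'\}$. We obtain

$$\langle\min\{q,q'\},\gamma_\lambda(z)\rangle+\tfrac\alpha4\|u\|_1^2\le\delta+0.35\lambda\|u\|_1 .$$

Suppose $|z(y)|>3\zeta\lambda$. Then $\|u\|_1>3\lambda/\alpha$, so the last term is at most $\alpha\|u\|_1^2/8$. Also $\gamma_\lambda(z(y))\ge|z(y)|/4$ by (2). Hence

$$\|u\|_1^2\le8\delta/\alpha,\qquad q(y)|z(y)|\le4\delta+\beta\|u\|_1^2\le10\zeta\delta .$$

Since $|z(y)|\le\beta\|u\|_1$, these give $|z(y)|\le h(y)$. ∎

### 6.4 Logarithmic Loss

Here $S=\{s:\sum_ye^{-s(y)}\le1\}$. Let $P(q,q')=((q^{1/\lambda}+q'^{1/\lambda})/2)^\lambda$ be the power mean. The vectors $-\ln q$ and $-\ln q'$ are $(\lambda,\delta)$-mixable exactly when

$$\sum_yP(q(y),q'(y))\le e^\delta.\tag{7}$$

**Proposition 12.** *The loss vectors of forecasts with all coordinates at least $27\delta$ form a $(54n+8\ln(1/\delta),\delta)$-tame set.*

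**Proof.** Put $h=9\delta/q\le1/3$. Then $\sum_yqe^{3h}\le\sum_yq(1+6h)\le e^{54n\delta}$, which gives (T1).

For (T2), let $z=|\ln(q(y)/q'(y))|$ for a mixable pair. If $\lambda>1/8$, then $z\le8\lambda\ln(1/\delta)$. So assume $\lambda\le1/8$ and $z>8\lambda$.

Now $P$ is at least the arithmetic mean in every coordinate. By (7), it exceeds that mean at $y$ by at most $e^\delta-1\le2\delta$. Write $m=\max\{q(y),q'(y)\}$ and $z'=\min\{z,1\}\ge8\lambda$. Since $P\ge2^{-\lambda}m$,

$$2\delta\ge m\Big(\frac{1-e^{-z}}2-\lambda\ln2\Big)\ge\frac29\,mz' .$$

Thus $z'\le h(y)\le1/3$, and so $z=z'\le h(y)$. ∎

**Corollary 13.** *For logarithmic loss and any class of positive forecasts, $V_T\le Cn^2(\ln T)^4(\Psi_T+1)$, where $C$ is universal.*

**Proof.** Let $\delta=(\Psi_T+1)/T$ and $\varepsilon=54\delta$. If $n\varepsilon>1/2$, the uniform forecast suffices, since its regret is at most $T\ln n$.

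Otherwise replace each forecast $q$ by $(1-n\varepsilon)q+\varepsilon$. This raises each loss by at most $2n\varepsilon$.

It does not raise $\Psi_T$. To see this, take each label to be the pointwise maximum of the loss vectors below its edge. Labels then correspond to pointwise minima of forecasts, which are transformed by the same affine map. For $\lambda\ge1$, (7) always holds. For $\lambda<1$, the function $P$ is convex, so mixing with the uniform forecast preserves (7).

The new range lies in $[0,\ln T]^n$. By Proposition 12 it is $(54n+8\ln T,2\delta)$-tame. Apply Theorem 3(2). ∎

## 7 The Need for an Assumption

### 7.1 Cobb–Douglas Loss

Tameness cannot simply be deleted from Theorem 3(2), even for proper losses. The boosting loss, a Cobb–Douglas loss in the terminology of Williamson and Cranko (2023), has $S=\{s>0:s(0)s(1)\ge1\}$.

**Example 14.** Let $T\ge16$, $a=(1/T,T)$ and $b=(1,1)$. On $\mathcal X=\mathbb N$, let $f_k$ equal $b$ at $k$ and $a$ elsewhere.

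Lower the labels of any tree to pointwise maxima. Comparable labels are mixable, so an unmixable node has labels $a$ and $b$. Only one hypothesis lies below the edge labelled $b$, so unmixable trees have depth at most one. Moreover $\operatorname{mix}_4(a,b)\ge(0.46,3)\in S$. Hence $\Psi_T\le4$.

Now present $x_t=t$. Play $y_t=0$ as long as $s_t(1)<\sqrt T$. Otherwise play $y_t=1$ and stop. In either case the learner loses at least $\sqrt T$, while some $f_k$ loses at most $2$. So $V_T\ge\sqrt T-2$, although the range has only two points.

### 7.2 The Limits of Tree Dimensions

One might hope to remove all assumptions by using unbalanced trees, more branches, or other weights. Say that a class *realises* a finite rooted tree with vectors on its edges if contexts and hypotheses can be assigned to it as in Section 3.1. The next result uses the loss for predicting a list of two labels (see Moran et al., 2023).

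**Proposition 15.** *There are a polyhedral $S\subseteq\mathbb R^4$ and classes $\mathcal F,\mathcal G$ that realise exactly the same labelled trees, yet $V_T(\mathcal F)\ge\sqrt T/4$ and $V_T(\mathcal G)\le\ln4$ for all $T$.*

**Proof.** Let $S$ consist of the vectors $s\ge1-g$, where $g\in[0,1]^4$ and $\sum_yg(y)\le2$. Let $v_i$ have loss $0$ on outcome $i$ and loss $1$ elsewhere. Partition the contexts into $\{x_0\}$ and two infinite sets $\mathcal X_1,\mathcal X_2$. Put

$$\mathcal F=\{v_1,v_2\}^{\mathcal X}\cup\{v_3,v_4\}^{\mathcal X}.$$

Obtain $\mathcal G$ by changing hypotheses of the first kind to the all-ones vector on $\mathcal X_2$, and those of the second kind to the all-ones vector on $\mathcal X_1$.

Each member of $\mathcal G$ lies above a member of $\mathcal F$, so $\mathcal F$ realises every tree that $\mathcal G$ does.

Conversely, take a tree realised by $\mathcal F$. Call an edge *informative* if its label has a coordinate below $1$. Other edges impose no constraint. An informative edge fixes the value at its node, and hence the kind of every hypothesis below it. Assign $x_0$ to the nodes with no informative edge above them. Below a first informative edge, assign distinct contexts from $\mathcal X_1$ or $\mathcal X_2$, according to the kind. The values required along each path are then taken by a member of $\mathcal G$.

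Against $\mathcal F$, present fresh contexts and independent uniform outcomes. The learner's expected loss is at least $T/2$. The best hypothesis loses $\min\{Q,T-Q\}$, where $Q$ counts the outcomes in $\{1,2\}$. By Khintchine's inequality, the expected regret is at least $\mathbb E|Q-T/2|\ge\sqrt T/4$.

Against $\mathcal G$, play $(0,0,1,1)$ on $\mathcal X_1$ and $(1,1,0,0)$ on $\mathcal X_2$. No hypothesis does better on these rounds. At $x_0$, keep exponential weights $\pi$ on $v_1,\dots,v_4$ and play

$$-\ln\sum_i\pi_ie^{-v_i(y)}=1-\ln\big(1+(e-1)\pi_y\big).$$

This vector lies in $S$ because $e-1<2$. Its losses telescope, so the regret is at most $\ln4$. ∎

No quantity computed from the realised labelled trees can therefore determine the regret for all losses and all classes. The hypotheses in this example make dominated predictions; for polyhedral losses with undominated predictions, Section 6.1 shows that the difficulty disappears.

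## 8 Conclusion

For tame problems, the loss and the hypothesis class interact through one relation between pairs of predictions. The superprediction set decides which pairs are mixable at a given scale. The class decides how many unmixable pairs can be presented in succession. The largest product of scale and depth is the minimax regret, up to polylogarithmic factors, both for adversarial contexts and for contexts known in advance.

Three questions remain open. We have not determined the best power of the logarithm. Unbalanced trees may give a characterisation for all binary proper losses, including Example 14; Proposition 15 does not exclude this. Finally, our lower bounds concern cumulative regret, and we do not characterise the excess risk of a single predictor trained on an independent sample.
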